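# The Price of Equal Error: Tight Bounds for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

When groups are disjoint, a model whose largest group error is $\gamma$ can be turned into a model with error exactly $\gamma$ on every group, by adding error to the better-off groups. We ask what this leveling down costs when groups overlap, and show that it can harm even the worst-off group. Suppose that groups are defined by independent protected attributes and that $\gamma\to0$. If each group is defined by one attribute, the best common error is $(2+o(1))\gamma$ in the worst case, however many attributes there are and however small the groups. If intersections of up to $t$ attributes are protected, the worst case for uniform binary attributes is
$$(1+o(1))\,\frac{2^{\lceil t/2\rceil}}{\lfloor t/2\rfloor!}\;\gamma\,\ln^{\lfloor t/2\rfloor}(1/\gamma).$$
The same order holds for arbitrary independent attributes when $t$ is even, and for odd $t$ when no attribute value is very rare. The upper bounds are achieved by post-processing, and the lower bounds hold against all classifiers.

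## 1 Introduction

Two common goals in fair learning are to equalize error across groups and to minimize the largest group error. Diana et al. [3] argue for the second by describing a way to achieve the first: find a minimax model, then inflate the error of every group that lies below the maximum. On this account equality helps nobody, but it leaves the worst-off group where it was.

The account is correct for disjoint groups. However, one attraction of the minimax framework is that groups may overlap. Error added to a well-served racial group then falls on men and women too, and one of those groups may already be at the maximum. In the COMPAS experiment of [3], which protects race and sex together, the minimax error is about $0.325$ and the equalized error is $0.38$ to $0.39$. That experiment uses linear models and a heuristic learner, so it does not show whether overlap itself is an obstacle.

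We isolate the effect of overlap. Suppose that we may add error to any part of the population, with full knowledge of the protected attributes. *Starting from a model with error at most $\gamma$ on every group, how high must the common error go?* Writing $L=\ln(1/\gamma)$, we prove the following.

1. For groups defined by single independent attributes, a common error of $(2+o(1))\gamma$ is always achievable (Theorem 1).
2. For intersections of up to $t$ attributes, $O(\gamma L^{\lfloor t/2\rfloor})$ is achievable, even under bounded dependence. For odd $t\ge3$, our constant depends on the probability of the rarest attribute value (Theorem 2).
3. For uniform binary attributes we find the leading constant for every $t$. The worst-case ratios of equalized to minimax error for $t=1,2,3,4,5,\dots$ are asymptotically
$$2,\quad 2L,\quad 4L,\quad 2L^2,\quad 4L^2,\ \dots$$
The lower bounds hold for every nonconstant i.i.d. attribute distribution (Theorems 3 and 4).
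4. For single independent attributes, equality can force error $1$ on everyone once $\gamma>1/e$, and cannot when $\gamma\le 1/e$ (Theorem 5).

### 1.1 Related Work

Minimax group fairness was proposed by Martinez et al. [15] and developed in [3, 4]. These works observe that a minimax model weakly dominates every equal-error model. Equalization by randomized post-processing goes back to Hardt et al. [9], and intersectional groups were studied by Kearns et al. [12]. Mittelstadt et al. [16] and Maheshwari et al. [14] document leveling down, the latter for intersectional groups. We know of no earlier bound on how far overlap can push the equalized error above the minimax error.

Mathematically, we seek the smallest multiple of a $t$-wise independent density that lies between a given function and $1$. The closest result we know is due to O'Donnell and Zhao [19], who use duality and hypercontractivity to correct a distribution on the uniform cube to a $t$-wise uniform one. With the classical level-$d$ inequality, that approach gives a ratio $O(L^{t/2})$ on the cube. We obtain the optimal exponent and constant there, and we treat arbitrary product distributions. Squared orthogonal polynomials are standard certificates for limited independence [2], and the symmetrization from $2k$-wise to $(2k+1)$-wise independence is also standard [1].

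Our main tool for small groups is the global hypercontractivity of Keller, Lifshitz and Marcus [13]. It applies because a minimax guarantee over intersections is essentially their notion of globalness. Lemma 3 is a dual form of $L^1$ inequalities of the kind proved in [11, 20], and we prove it by a familiar truncation argument (see [8]). We also use the entropy proof of the level-1 inequality [10] and a drift decomposition in the spirit of [5]. Theorem 5 rests on the recent resolution [7, 17, 21] of Feige's conjecture [6].

## 2 Framework and Preliminaries

Each individual has protected attributes $X=(X_1,\dots,X_m)$, drawn from a distribution $\mu$ on a finite product set. A value of $X$ is a *cell*. The *groups of order $t$* are the events $\{X_S=v\}$ of positive probability with $|S|\le t$. Let $V_t$ be the span of their indicators.

Losses lie in $[0,1]$. The *profile* of a randomized model is its expected loss $b(x)$ on each cell $x$, and its error on a group $G$ is $\mathbb E[b\mid G]$. We may degrade a model by substituting a fallback of loss $1$, such as a refusal to serve, with a probability that depends on the cell. This produces exactly the profiles $f$ with $b\le f\le1$.

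**Definition 1 (Equalized Error).** The equalized error of a profile $b$ is
$$c_t(b)=\min\{c:\ \text{some } f \text{ with } b\le f\le 1 \text{ has } \mathbb E[f\mid G]=c \text{ for all groups } G \text{ of order } t\}.$$
We call $b$ *$\gamma$-bounded* if its error is at most $\gamma$ on every group of order $t$.

The profile of a minimax model is $\gamma$-bounded, with $\gamma$ the minimax value. In binary classification the natural fallback is a coin flip. After negating the predictions on cells with error above $1/2$, we can reach the common error $c_t(2b)/2$. This rescaling does not change our asymptotic bounds.

Throughout, $t\geq1$ is fixed and
$$L=\ln(1/\gamma),\qquad k=\lfloor t/2\rfloor,\qquad \kappa_t=2^{\lceil t/2\rceil}/k!.$$
The notation $o(1)$ refers to $\gamma\to0$, uniformly in $m$, $\mu$ and $b$. Constants $C$ may change from line to line and depend only on $t$ unless we say otherwise.

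For a product distribution $\pi$ we use the orthogonal Efron–Stein decomposition $u=\sum_S u^{=S}$ [18, Chapter 8]. We write $u^{=d}$ and $u^{\le d}$ for the sums over $|S|=d$ and $|S|\le d$, and $T_\rho u=\sum_d\rho^d u^{=d}$. Thus $V_t=\{u:u=u^{\le t}\}$. Norms are taken under $\pi$.

Let $u_{S\to v}$ be the restriction of $u$ to $X_S=v$. Let $E_i$ average over coordinate $i$, and put $\Delta_S=\prod_{i\in S}(I-E_i)$. Define
$$D(u)=\max_{|S|\le t,\ v}\ \|(\Delta_Su)_{S\to v}\|_2 .$$

Finally, $\xi$ denotes a standard Gaussian and $\mathrm{He}_j$ the monic Hermite polynomials, which are orthogonal with $\mathbb E\,\mathrm{He}_j(\xi)^2=j!$.

## 3 Two Player Game Formulation

A learner chooses $f$ with $b\le f\le1$. A regulator chooses group weights $\lambda_G$ that sum to one, and receives $\sum_G\lambda_G\mathbb E[f\mid G]$. This payoff equals $\mathbb E[fQ]$, where $Q=\sum_G\lambda_G\mathbf 1_G/\mu(G)$.

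If the weights must be nonnegative, as in the minimax game of [3], the learner plays $f=b$ and the value is the largest group error. Allowing negative weights gives the equalized error. Write $Q_\pm=\max(\pm Q,0)$.

**Lemma 1.** $c_t(b)=\max\{\mathbb E[bQ_+]-\mathbb E[Q_-]:\ Q\in V_t,\ \mathbb EQ=1\}$.

*Proof.* Definition 1 is a bounded linear program, and $f\equiv1$ is feasible. Its Lagrangian is $c+\mathbb E[(f-c)Q]$ with $Q\in V_t$. Minimizing over $c$ forces $\mathbb EQ=1$. Minimizing over $f$ gives $f=b$ where $Q>0$ and $f=1$ where $Q<0$. Strong duality completes the proof. ∎

In the upper bound proofs, $Q$ is an optimal strategy and $b'=b\,\mathbf 1[Q>0]$. Then $b'$ is $\gamma$-bounded whenever $b$ is, and
$$0\le c_t(b)=\mathbb E_\mu[b'Q]-\mathbb E_\mu[Q_-].\tag{1}$$

## 4 Theoretical Guarantees

Some restriction on $\mu$ is necessary. Take two binary attributes with $\mu(0,1)=\delta$ and $\mu(0,0)=\mu(1,1)=(1-\delta)/2$. Let $b$ be the indicator of the cell $(0,1)$, which is $2\delta$-bounded for $t=1$. The groups $\{X_1=1\}$ and $\{X_2=1\}$ differ only by that cell, so their errors can agree only at $1$.

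**Assumption 1 (Bounded Dependence).** There is a product distribution $\pi$ with $\Lambda^{-1}\pi\le\mu\le\Lambda\pi$. Independent attributes are the case $\Lambda=1$.

We use two lemmas about an arbitrary finite product distribution $\pi$. Both are proved in the Appendix.

**Lemma 2.** If $b$ is $\gamma$-bounded under $\pi$ and $\gamma$ is small enough in terms of $t$, then $D(b^{=d})\le C\gamma L^{d/2}$ for $0\le d\le t$.

**Lemma 3.** For every $u\in V_t$ there is a function $w$ with $w^{\le t}=u$ and $\|w\|_\infty\le C\,D(u)$. Consequently $|\mathbb E_\pi[uQ]|\le C\,D(u)\|Q\|_1$ for all $Q\in V_t$.

### 4.1 Single-Attribute Groups

**Theorem 1.** Let the attributes be independent and $t=1$. For all sufficiently small $\gamma$, every $\gamma$-bounded profile satisfies
$$c_1(b)\le\Big(2+3\sqrt{\ln L/L}\Big)\gamma .$$

*Proof.* We construct a function $g$ with
$$0\le g\le 2/L,\qquad \mathbb E[b'+g\mid G]=c\ \text{ for every group }G,\qquad c\le\big(2+3\sqrt{\ln L/L}\big)\gamma.\tag{2}$$
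This suffices, because then $\mathbb E[b'Q]=c-\mathbb E[gQ]\le c+\mathbb E[Q_-]$, and (1) applies. We first cancel the group differences exactly with a product function, and then remove its large values.

*An entropy bound.* For $R\ge0$ let $\mathrm{Ent}(R)=\mathbb E[R\ln(R/\mathbb ER)]$. If $\mathbb E[R\mid X_i]\le\beta$ for all $i$, then
$$\|R^{=1}\|_2^2=\sum_i\mathrm{Var}\big(\mathbb E[R\mid X_i]\big)\le2\beta\sum_i\mathrm{Ent}\big(\mathbb E[R\mid X_i]\big)\le2\beta\,\mathrm{Ent}(R).\tag{3}$$
The first inequality holds because $(z\ln z)''\ge1/\beta$ on $(0,\beta]$. The second is superadditivity of relative entropy with respect to a product distribution.

Put $a=\mathbb Eb'\le\gamma$ and $u_i=\mathbb E[b'\mid X_i]-a\in[-a,\gamma-a]$. Since $\mathrm{Ent}(b')\le a\ln(1/a)\le\gamma L$, inequality (3) gives $\sum_i\mathbb Eu_i^2\le2\gamma^2L$.

*Exact cancellation.* Set
$$\eta=2\sqrt{\ln L/L}\le 1,\qquad \sigma=(2+\eta)\gamma-a,\qquad z_i=1-u_i/\sigma,\qquad P=\sigma\prod_i z_i .$$
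Then $\mathbb E[P\mid X_i]=\sigma-u_i$, so $b'+P$ has mean $(2+\eta)\gamma$ on every group. We also have
$$(1+\eta)\gamma\le\sigma\le3\gamma,\qquad (1+\eta)\gamma/\sigma\le z_i\le2 .$$
On this range the second derivative of $z^{1+\eta}$ is at most $\eta\sigma/\gamma$. Since $\mathbb Ez_i=1$, Taylor's theorem gives
$$1\le\mathbb Ez_i^{1+\eta}\le1+\frac{\eta\,\mathbb Eu_i^2}{2\gamma\sigma},\qquad\text{so}\qquad\prod_i\mathbb Ez_i^{1+\eta}\le e^{\eta L/(1+\eta)}.$$
Conditioning on $X_i$ costs a factor of at most $4$. Therefore
$$\mathbb E[P^{1+\eta}\mid X_i]\le36\,\gamma^{1+\eta}e^{\eta L/(1+\eta)}\le36\,\gamma e^{-\eta^2L/2}=36\gamma/L^2 .$$

*Removing large values.* Let $R=P\,\mathbf 1[P>1/L]$. For small $\gamma$ we have $R\le L^\eta P^{1+\eta}\le2P^{1+\eta}$, so $\mathbb E[R\mid X_i]\le\beta:=72\gamma/L^2$. If $R=0$, take $g=P$. Otherwise put $a'=\mathbb ER$. Jensen's inequality and $\mathbb ER^{1+\eta}\le1$ give
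$$\mathbb E[R\ln R]\le\frac{a'}\eta\ln\frac{\mathbb ER^{1+\eta}}{a'}\le\frac{a'}\eta\ln\frac1{a'} .$$
Hence $\mathrm{Ent}(R)\le(2/\eta)\beta\ln(1/\beta)\le\beta L^2$. By (3), $\|R^{=1}\|_2\le\sqrt2\,\beta L$. Each $R^{=\{i\}}$ is at most $\beta$ in absolute value, so $D(R^{\le1})\le2\beta L$.

Lemma 3 now gives a function $w$ with the same group means as $R$ and with $\delta:=\|w\|_\infty=O(\gamma/L)$. The function $g=P-R+w+\delta$ satisfies (2) with $c=(2+\eta)\gamma+\delta$. ∎

### 4.2 Intersectional Groups

**Theorem 2.** Under Assumption 1, every $\gamma$-bounded profile with $\gamma\le1/2$ satisfies $c_t(b)\le C\gamma L^{t/2}$, where $C$ depends only on $t$ and $\Lambda$. For odd $t$ this improves to
$$c_t(b)\le C\gamma L^{(t-1)/2}.$$
In the improved bound, $C$ depends only on $\Lambda$ if $t=1$. If $t\ge3$, it depends on $t$, $\Lambda$ and a lower bound $\alpha>0$ on the $\pi$-probability of every attribute value.

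*Proof.* Since $c_t(b)\le1$, we may assume that $\gamma$ is small. Under $\pi$ the profile $b'$ is $\Lambda^2\gamma$-bounded. Put $q_d=\mathbb E_\pi[(b')^{=d}Q]$. Lemmas 2 and 3 give
$$|q_d|\le C\gamma L^{d/2}\|Q\|_1\qquad(0\le d\le t).\tag{4}$$

Let $B=\mathbb E_\mu[b'Q]$. Since $b'Q\ge0$, we have $B\le\Lambda\,\mathbb E_\pi[b'Q]=\Lambda\sum_dq_d$. By (1),
$$\|Q\|_1\le\Lambda\,\mathbb E_\mu|Q|=\Lambda(1+2\,\mathbb E_\mu Q_-)\le\Lambda(1+2B).$$
Thus $B\le C\gamma L^{t/2}(1+2B)$. For small $\gamma$ we conclude that
$$c_t(b)\le B\le C\gamma L^{t/2},\qquad\|Q\|_1\le C,\qquad\|Q_-\|_1\le C\gamma L^{t/2}.\tag{5}$$
This proves the first claim.

For $t=1$, take $g$ and $c$ from (2), constructed under $\pi$ with $\Lambda^2\gamma$ in place of $\gamma$. By (5),
$$\mathbb E_\pi[b'Q]\le c\,\|Q\|_1+\|g\|_\infty\|Q_-\|_1\le C\gamma .$$

For odd $t\ge3$, put $\rho=\alpha/2$. The general hypercontractivity theorem [18, Chapter 10] states that $\|T_\rho u\|_4\le\|u\|_2$ and $\|T_\rho u\|_2\le\|u\|_{4/3}$ whenever $0\le\rho\le\alpha^{1/4}/\sqrt3$. The first inequality gives $\|Q\|_4\le\rho^{-t}\|Q\|_2$. Combining this with (5) and Hölder's inequality $\|u\|_2\le\|u\|_1^{1/3}\|u\|_4^{2/3}$, we get
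$$\|Q\|_4\le C,\qquad\|Q_-\|_2\le C(\gamma L^{t/2})^{1/3}\le C\gamma^{1/4}.\tag{6}$$
The derivation of (6) does not use the parity of $t$.

The operator $T_{-\rho}=\prod_i\big((1+\rho)E_i-\rho I\big)$ preserves nonnegativity, because $(1+\rho)\alpha\ge\rho$. Moreover $\|T_{-\rho}b'\|_2=\|T_\rho b'\|_2\le\|b'\|_{4/3}\le C\gamma^{3/4}$. Therefore
$$\sum_{d\le t}(-\rho)^dq_d=\mathbb E_\pi[Q\,T_{-\rho}b']\ge-\|Q_-\|_2\,\|T_{-\rho}b'\|_2\ge-C\gamma .$$
As $t$ is odd, $\rho^tq_t\le C\gamma+\sum_{d<t}|q_d|$. By (4) and (5), $B\le\Lambda\sum_d q_d\le C\gamma L^{(t-1)/2}$. ∎

### 4.3 The Exact Constant

**Theorem 3.** If $X$ is uniform on $\{-1,1\}^m$, then every profile with $\mathbb Eb\le\gamma$ satisfies
$$c_t(b)\le(\kappa_t+o(1))\,\gamma L^k .$$

*Proof.* A profile has equal errors of order $t$ exactly when its Fourier coefficients vanish on levels $1,\dots,t$. Let $\tilde b(x)=\max(b(x),b(-x))$, which has mean at most $2\gamma$. If $f\ge\tilde b$ has equal errors of order $2k$, then $(f(x)+f(-x))/2\ge \tilde b(x)$ has equal errors of order $2k+1$. So $c_{2k+1}(b)\le c_{2k}(\tilde b)$, where $c_0(\tilde b)=\mathbb E\tilde b$. Since $\kappa_{2k+1}=2\cdot 2^k/k!$, it suffices to treat $t=2k\ge2$.

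The profile $b$ is $2^t\gamma$-bounded, so (5) and (6) give $\|Q\|_2\le C$ and $\mathbb EQ_-=o(1)$. Let $Q_d$ be the homogeneous multilinear part of $Q$ of degree $d$, viewed as a polynomial on $\mathbb R^m$. By Cauchy–Schwarz, $|Q_d(r)|\le C|r|^d$, where $|r|$ is the Euclidean norm.

We may assume $a=\mathbb Eb'>0$. Put $\ell=\ln(1/a)\ge L$, and let $\nu$ be the distribution with density $b'/a$. By (1), $c_t(b)\le a\,\mathbb E_\nu Q$.

*Step 1: replacing $X$ by its drift.* Let $r_i=\mathbb E_\nu[X_i\mid X_1,\dots,X_{i-1}]$ and $M=X-r$. On its support, the density of $\nu$ is $\prod_i(1+r_iX_i)\le e^\ell$. For $0<\theta<1$, the binomial series gives
$$\mathbb E_\nu\big[(1+r_iX_i)^{-\theta}\mid X_{<i}\big]=\frac{(1+r_i)^{1-\theta}+(1-r_i)^{1-\theta}}2\le e^{-\theta(1-\theta)r_i^2/2}.$$
So the partial products of $(1+r_iX_i)^{-\theta}e^{\theta(1-\theta)r_i^2/2}$ form a supermartingale, and $\mathbb E_\nu e^{\theta(1-\theta)|r|^2/2}\le e^{\theta\ell}$. Take $\theta=\ell^{-1/2}$. By Markov's inequality, the excess of $|r|^2$ over $2\ell/(1-\theta)$ has an exponential tail of scale $O(\sqrt\ell)$. Hence, for each fixed $p\ge0$,
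$$\mathbb E_\nu|r|^p\le(1+o(1))(2\ell)^{p/2}.\tag{7}$$

The $M_i$ are martingale differences with conditional variance at most $1$. Induction on the last variable shows that, for any multilinear $F$, the value $\mathbb E_\nu F(M)^2$ is at most the sum of the squared coefficients of $F$.

Now expand $Q_d(r+M)=\sum_Jr^J\,\partial_JQ_d(M)$, where $r^J=\prod_{i\in J}r_i$. By Cauchy–Schwarz, the terms with $|J|=j$ contribute in expectation at most
$$\big(\mathbb E_\nu|r|^{2j}\big)^{1/2}\Big(\sum_{|J|=j}\mathbb E_\nu\,\partial_JQ_d(M)^2\Big)^{1/2}\le C\ell^{j/2}.$$
Separating the term $j=d=2k$, we obtain
$$\mathbb E_\nu Q=\mathbb E_\nu Q_{2k}(r)+O(\ell^{k-1/2}).\tag{8}$$

*Step 2: bounding the leading form.* We claim that
$$Q_{2k}(\omega)\le1/k!+o(1)\quad\text{for all unit vectors $\omega$ with }\|\omega\|_\infty\le L^{-1/4}.\tag{9}$$
If not, there is a sequence of instances and vectors with $\gamma\to0$ along which each $Q_d(\omega)$ converges to some $y_d$, with $y_0=1$ and $y_{2k}>1/k!$. Let $y=\sum_dy_d\,\mathrm{He}_d$ and $Z=\langle\omega,X\rangle$.

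The polynomials $W_j=j!\sum_{|J|=j}\omega^JX^J$ satisfy
$$ZW_j=W_{j+1}+jW_{j-1}-j!\sum_{|J|=j-1}\Big(\sum_{i\in J}\omega_i^2\Big)\omega^JX^J .$$
This is the Hermite recurrence, up to an error whose $L^2$ norm tends to zero. The $L^2$ and $L^4$ norms are comparable at bounded degree, so induction gives $\|\mathrm{He}_j(Z)-W_j\|_2\to0$ for each fixed $j$. Since $\mathbb E[QW_j]=j!\,Q_j(\omega)$, we get
$$\mathbb E[Q\,F(Z)]\to\mathbb E[y(\xi)F(\xi)]$$
for every polynomial $F$.

This limit extends to bounded continuous $F$. Indeed, approximate $F$ by a polynomial $F_0$ in Gaussian $L^2$. The central limit theorem and the bounded moments of $Z$ give $\mathbb E(F-F_0)^2(Z)\to\mathbb E(F-F_0)^2(\xi)$, and $\|Q\|_2\le C$.

For bounded continuous $F\ge0$ we have $\mathbb E[QF(Z)]\ge-\|F\|_\infty\mathbb EQ_-\to0$. Hence $y\ge0$ on $\mathbb R$, and so $y=y_{2k}|p|^2$ for a monic complex polynomial $p$ of degree $k$. Expanding $p$ in Hermite polynomials gives
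$$1=\mathbb E\,y(\xi)\ge y_{2k}\,k!,$$
a contradiction. This proves (9).

*Step 3: conclusion.* If $|r|\ge\ell^{1/4}$, then (9) applies to $r/|r|$, because $|r_i|\le1$. Otherwise $|Q_{2k}(r)|\le C\ell^{k/2}$. By (7) and (8),
$$c_t(b)\le(1+o(1))\,a\,(2\ell)^k/k!\le(1+o(1))\,\gamma\,(2L)^k/k!,$$
since $a\ln^k(1/a)$ is increasing for small $a$. ∎

### 4.4 A Matching Lower Bound

The next theorem shows that the constants in Theorems 1 and 3 and the exponent $\lfloor t/2\rfloor$ in Theorem 2 are optimal, even if we may retrain from scratch.

**Theorem 4.** Let the attributes be i.i.d. with any fixed nonconstant distribution. For every small $\gamma$ and all sufficiently large $m$, there is a binary classification problem with these two properties:

- Some classifier has error at most $\gamma$ on every group of order $t$.
- Every randomized classifier with equal errors on these groups has error at least $(\kappa_t-o(1))\gamma L^k$.

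*Proof.* Choose $\phi$ with $\mathbb E\phi(X_1)=0$ and $\mathbb E\phi(X_1)^2=1$, and let $Z=m^{-1/2}\sum_i\phi(X_i)$. Define $s$ by $\frac12\Pr[\xi\ge s]=(1-1/L)\gamma$, so that $s^2=(2+o(1))L$. Let the label be an independent fair coin when $Z\ge s$, and $0$ otherwise.

The constant classifier $0$ has profile $b=\frac12\mathbf 1[Z\ge s]$, and every classifier has a profile $f$ with $b\le f\le1$. Fixing $t$ attributes shifts $Z$ by $O(m^{-1/2})$. By the central limit theorem, $b$ is therefore $\gamma$-bounded for large $m$.

Consider the following element of $V_t$:
$$Q=\begin{cases}\mathrm{He}_k(Z)^2,&t=2k,\\[2pt] \big(1+\frac Z{s+1}\big)\mathrm{He}_k(Z)^2,&t=2k+1.\end{cases}$$
If $f$ has common error $c$, then
$$c\,\mathbb EQ=\mathbb E[fQ]\ge\mathbb E[bQ_+]-\mathbb EQ_- .$$
As $m\to\infty$, the quantities $\mathbb EQ$, $\mathbb E[bQ_+]$ and $\mathbb EQ_-$ converge to their values with $\xi$ in place of $Z$. In that limit $\mathbb EQ=k!$. On $\{\xi\ge s\}$, the polynomial is at least $(1-o(1))s^{2k}$ for even $t$ and $(2-o(1))s^{2k}$ for odd $t$. Finally, $Q_-$ vanishes unless $\xi<-s-1$, so
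$$\mathbb EQ_-=O(s^{2k+1}e^{-s})\Pr[\xi\ge s]=o(\gamma).$$
Substituting $s^2=(2+o(1))L$ gives the claim. ∎

### 4.5 When Equality Forces Total Failure

For larger $\gamma$ the ratio can exceed $2$, and the only equal-error degradation may be to fail on everyone.

**Theorem 5.** Let $t=1$, let there be $m\ge2$ independent attributes, and put $\gamma_m=(1-1/m)^{m-1}$, which decreases to $1/e$. If $b$ is $\gamma$-bounded with $\gamma<\gamma_m$, then $c_1(b)<1$. For every $\gamma>\gamma_m$ there is a $\gamma$-bounded instance with $c_1(b)=1$.

*Proof.* We use the following recent result.

> **Feige's inequality (Fu et al. [7]; Nie and Wei [17]).** If $Y_1,\dots,Y_n$ are independent and nonnegative with mean one, then $\Pr[\sum_jY_j<n+1]\ge(n/(n+1))^n$.

Suppose that $\gamma<1$ and $c_1(b)=1$. The set $A=\{b<1\}$ is nonempty. No distribution $\nu$ on $A$ has the same one-attribute marginals as $\mu$. Otherwise $f=1-\tau\nu/\mu$ would be feasible for small $\tau>0$, with common error $1-\tau$.

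By hyperplane separation, there are mean-zero functions $\phi_i(X_i)$ whose sum is negative on $A$. Rescale and relabel so that the largest value taken by any $\phi_i$ is $\phi_1(v)=1$. The variables $Y_j=1-\phi_j(X_j)$ are nonnegative with mean one. Since $b=1$ wherever $\sum_i\phi_i\ge0$,
$$\gamma\ge\mathbb E[b\mid X_1=v]\ge\Pr\Big[\sum_{j=2}^mY_j\le m\Big]\ge\gamma_m .$$

Conversely, take Bernoulli$(p)$ attributes with $p<1/m$, and let $b$ indicate the all-zero cell. Its largest group error is $(1-p)^{m-1}$, which tends to $\gamma_m$ as $p\to1/m$. The strategy $Q=(1-\sum_iX_i)/(1-mp)$ has mean one and is positive only where $b=1$. Lemma 1 gives $c_1(b)\ge\mathbb EQ_+-\mathbb EQ_-=1$. ∎

## 5 Extension to False Positive/Negative Rates

Let $\mu$ be the distribution of attributes among individuals with label $0$, and let $b(x)$ be a classifier's false positive rate on cell $x$. Predicting $1$ is then a fallback of loss exactly $1$. So $c_t(b)$ is the lowest common false positive rate reachable without withdrawing any of the classifier's positive predictions.

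Theorems 1, 2, 3 and 5 apply to this quantity unchanged, with their assumptions imposed on this conditional distribution. The profile in the proof of Theorem 4 gives the matching lower bound. False negative rates are symmetric.

## 6 Conclusion

With overlapping groups, requiring equal error can raise the error of every group, including the worst-off one. For independent attributes and small error, the worst-case factor is asymptotically $2$ when single attributes are protected. It grows like a power of $\ln(1/\gamma)$ once intersections are protected.

Two gaps remain. For odd $t\ge3$ and arbitrarily rare attribute values, our upper and lower bounds differ by a factor of order $\sqrt{L}$. For independent attributes and $t=1$, Theorems 2 and 5 show that the best constant in $c_1(b)\le C\gamma$, taken over all $\gamma$, is finite and at least $e$. We do not know whether it equals $e$.

## Appendix: Proofs of Lemmas 2 and 3

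We use the following special cases of Theorems 1.4 and 1.5 of [13].

> **Theorem (Keller, Lifshitz and Marcus).** There are absolute constants $\rho_0\in(0,1)$ and $C_0$ such that the following hold on every finite product probability space.
>
> (a) If $\|F_{S\to v}\|_2\le4^{|S|}\|F\|_2$ for all $S$ and $v$, then $\|T_{\rho_0}F\|_4\le\|F\|_2$.
>
> (b) Let $F$ be $\{0,1\}$-valued with mean $p>0$, and let $1\le d\le\frac14\ln(1/p)$. If $\mathbb EF_{S\to v}\le4^{|S|}p$ for all $|S|\le d$ and all $v$, then $\|F^{=d}\|_2^2\le p^2\big(C_0\ln(1/p)/d\big)^d$.

They are stated there for identical factors. The general case follows by letting each coordinate range over the product of all the factors and reading only one of its components.

We also need three elementary facts. Let $N(u)=\max_{|S|\le t,\,v}\|u_{S\to v}\|_2$.

- **(F1)** Expanding $\prod_{i\in S}(I-E_i)$ writes $(\Delta_Su)_{S\to v}$ as a combination of restrictions $u_{S\to v'}$, with total absolute weight at most $2^{|S|}$. Hence $D(u)\le2^tN(u)$.

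- **(F2)** We have $(\Delta_Su)_{S\to v}=\sum_{J\supseteq S}(u^{=J})_{S\to v}$, and this is the Efron–Stein decomposition of the left side. Hence $D(u^{\le t})\le D(u)$. Also $D(T_{1/\rho_0}u)\le\rho_0^{-t}D(u)$ for $u\in V_t$.

- **(F3)** For $u\in V_t$ and $S$ of any size, $\|u_{S\to v}\|_2\le2^{|S|}D(u)$. To see this, write $u=\sum_{J\subseteq S}\big(\prod_{i\in S\setminus J}E_i\big)\Delta_Ju$. Terms with $|J|>t$ vanish, and the restriction of every other term has norm at most $D(u)$.

*Proof of Lemma 2.* We first show that $\|h^{=j}\|_2\le C\gamma L^{j/2}$ whenever $j\le t$ and $h$ is a $[0,1]$-valued function with mean at most $\gamma$ on every group of order $j$. This is clear for $j=0$.

For $j\ge1$, round $(h+\gamma)/2$ up to multiples of $1/n$, where $n\ge2/\gamma$, and call the result $h_n$. Its means on groups of order $j$ lie in $[\gamma/2,3\gamma/2]$. Add $t+1$ independent uniform coordinates in $\{0,\dots,n-1\}$, and let $U$ be their sum modulo $n$. Put $F=\mathbf 1[U<nh_n(X)]$.

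After any $j$ coordinates are fixed, $U$ is still uniform and independent of $X$. So (b) applies to $F$ when $\gamma$ is small. Since $h_n=\mathbb E[F\mid X]$, we get
$$\|h_n^{=j}\|_2\le\|F^{=j}\|_2\le C\gamma L^{j/2}.$$
Letting $n\to\infty$ proves the bound for $h$.

By (F2), $(\Delta_Sb^{=d})_{S\to v}$ vanishes if $|S|>d$, and otherwise is the level $d-|S|$ part of $(\Delta_Sb)_{S\to v}$. Each restriction $b_{S\to v'}$ has mean at most $\gamma$ on every group of order $d-|S|$. The bound just proved and (F1) give the lemma. ∎

*Proof of Lemma 3.* We first show that $\|z\|_4\le C\,D(z)$ for $z\in V_t$. Put $\delta=\rho_0^{-t}D(z)$ and $F=T_{1/\rho_0}z+2\delta$. By (F2), $\delta\le\|F\|_2\le3\delta$. By (F2) and (F3), for nonempty $S$,
$$\|F_{S\to v}\|_2\le(2^{|S|}+2)\delta\le4^{|S|}\|F\|_2 .$$
Part (a) gives $\|z+2\delta\|_4\le3\delta$, so $\|z\|_4\le5\delta$.

Now let $u\in V_t$ be nonzero and let $|S|\le t$. By (F1) and (F3), $D(u_{S\to v})\le8^tD(u)$. Hence $\|u_{S\to v}\|_4\le C_1D(u)$ for a constant $C_1$ depending only on $t$.

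Put $K=2^{t+1}C_1^2$, and let $w_1$ be $u$ clipped to the interval $[-KD(u),KD(u)]$. Pointwise, $|u-w_1|\le u^2/(KD(u))$. It follows that $N(u-w_1)\le C_1^2D(u)/K$. By (F1) and (F2), the remainder $u_1=u-w_1^{\le t}=(u-w_1)^{\le t}$ satisfies
$$D(u_1)\le 2^tN(u-w_1)\le D(u)/2 .$$

Repeat the construction with $u_1$ to get $w_2$ and $u_2$, and so on, stopping if a remainder is zero. The sum $w=\sum_jw_j$ satisfies $w^{\le t}=u$ and $\|w\|_\infty\le2KD(u)$. Finally, for $Q\in V_t$ we have $|\mathbb E_\pi[uQ]|=|\mathbb E_\pi[wQ]|\le\|w\|_\infty\|Q\|_1$. ∎
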